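# Online Allocation with Two-sided Constraints: Matching the Best Informed Policy on Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online allocation of $T$ i.i.d. requests under lower and upper bounds on $K$ resources. We assume no margin between the bounds, and we compare, instance by instance, with the best online policy that knows the distribution. Suppose that such a policy meets all constraints and earns revenue $v$ with failure probability $e^{-\Lambda}$, where $\Lambda\ge C(K\ln^2T+\ln\frac1\delta)$ for an absolute constant $C$. Our algorithm knows neither the distribution nor $v$. It does the same with failure probability $\delta$, up to an additive error $O((K\ln T+\ln\frac1\delta)\ln T)$. Not knowing the distribution therefore costs only a constant factor and an additive $\widetilde O(K)$ in the failure exponent, and we show that an additive $\Omega(K)$ is unavoidable. We also determine which instances are feasible online. Up to similar losses, they are those whose bounds can be split among geometrically shrinking blocks of time so that every block is feasible offline. This characterization gives an efficient algorithm, at a quadratic loss in the parameters.

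## 1 Introduction

In online resource allocation, each arriving request must be assigned at once to a channel, which consumes resources and earns revenue. Delivery contracts and fairness rules put lower bounds on consumption in addition to capacities. Feasibility then becomes a problem of its own. A capacity can always be protected by rejecting requests, but no such safe action exists for a lower bound.

Zhang et al. (2021) asked for algorithms that satisfy both kinds of bounds with high probability. They introduced a measure of feasibility $\xi^*$: the largest $\xi$ such that the expected linear program stays feasible when every lower bound is raised by $\xi T$, with consumptions scaled to $[0,1]$. When $\xi^*$ is large compared with the accuracy $\varepsilon$ and requests are small, their algorithm is feasible and $(1-O(\varepsilon/\xi^*))$-competitive with probability $1-\varepsilon$. They first treat a known distribution and then remove that knowledge step by step.

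Their condition is sufficient but far from necessary. It requires every window between a lower and an upper bound to have width at least $\xi^*T$. Offline feasibility is not the right condition either, since a clairvoyant may almost always succeed while every online policy misses by $\Omega(T^{1/4})$ with constant probability (Proposition 4.5). Two questions remain. Which two-sided instances can be satisfied online? And can knowledge of the distribution always be removed?

This paper answers both, with no Slater, non-degeneracy or smoothness assumption. The contributions are the following.

1. **One algorithm for all instances (Theorem 4.4).** Whatever an informed online policy achieves with failure exponent $\Lambda$, our algorithm achieves with exponent $\Omega(\Lambda)-O(K\ln^2T)$, up to an additive error. This error is $O(K\ln^2T)$ at polynomially small failure probabilities. Equality constraints and arbitrarily narrow windows are included.
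2. **Limits of this guarantee (Proposition 4.5).** The exponent must lose $\Omega(K)$, the additive error must be $\Omega(\ln\frac1\delta)$, and the benchmark cannot be made clairvoyant.
3. **A necessary and sufficient measure of feasibility (Theorem 5.1).** An explicit static quantity $\lambda^*$ determines the optimal exponent up to a factor $O(\ln T)$ and additive terms of the above kind. It leads to an algorithm that solves only convex programs of polynomial size (Corollary 5.2).

## 2 Related Works

For capacity constraints, optimal competitive ratios are due to Devanur et al. (2019) and Kesselheim et al. (2014). Lower bounds have mostly been met only approximately. Gupta and Molinaro (2016) and Faw et al. (2026) meet them up to a factor $1-O(\varepsilon)$. Agrawal and Devanur (2015), Lobos et al. (2021) and Chiefari et al. (2026) allow violations of order $\sqrt T$, up to logarithms. So do Yu et al. (2026), who avoid Slater's condition in constrained online convex optimization. The closest work is Zhang et al. (2021), described above.

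Errors far below $\sqrt T$ are known under additional structure. Re-solving gives constant or logarithmic regret for a fixed finite set of request types or for non-degenerate inputs (Vera and Banerjee, 2021; Ma et al., 2022; Li et al., 2024). Online vector balancing, in which every request has the form $\{a,-a\}$, has error polylogarithmic in $T$ (Alweiss et al., 2021). We know of no earlier result that competes with the failure probability of the best informed policy on all two-sided instances, or that characterizes this probability.

Several of our tools are borrowed.

- Choosing channels by prices from an online learner follows Agrawal and Devanur (2015).
- Our learner and its log-determinant analysis follow Hazan et al. (2007). Second-order bounds were derived in this way by van Erven and Koolen (2016) and Cutkosky and Orabona (2018).
- The confidence region of Section 4.2 is the $\chi^2$ region studied by Duchi and Namkoong (2019).
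- Backward recursions of safe sets go back to Bertsekas and Rhodes (1971).
- Re-solving more often near both ends of the horizon appears in Li et al. (2024).

## 3 Preliminaries and Assumptions

### 3.1 Two-sided Resource Allocation Framework

Let $d=K+1$. We identify a request with a finite nonempty set $A\subset[0,1]^d$ that has one point per channel. The first $K$ coordinates are consumptions and the last is the revenue. A rejection channel $0\in A$ is allowed but not required.

**Assumption 1.** The requests $A_1,\dots,A_T$ are independent, with a common distribution $\mathcal P$ on finitely many types. (No bound below depends on the number of types.)

**Assumption 2.** The algorithm knows $T\ge16$, the bounds $0\le L_k\le U_k\le T$, and a parameter $\delta\in(0,\frac12]$.

After seeing $A_t$, the algorithm irrevocably picks one of its points. Let $X$ be the sum of all picks. For an integer $v\in[0,T]$, define the target
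$$\mathcal W_v=\{z\in\mathbb R^d:\ L_k\le z_k\le U_k\ \ \forall k\le K,\quad v\le z_d\le T\}.$$
Let $B=[-1,1]^d$. Then $X\in\mathcal W_v+sB$ means that no constraint is violated by more than $s$ and the revenue is at least $v-s$.

An *informed policy* is an online policy that knows $\mathcal P$ and $v$ and may pick any point of $\operatorname{conv}A_t$. Write $S_t$ for its partial sums. Our benchmark is the *optimal failure exponent*
$$\Lambda^*(\mathcal W_v)=\max_{\text{informed policies}}\ \ln\frac1{\Pr(S_T\notin\mathcal W_v)}\in[0,\infty].$$
A deterministic policy attains the maximum, because coins can be fixed and there are finitely many request sequences.

### 3.2 Prices and Noise

For a price vector $\theta\in\mathbb R^d$, let $|\theta|=\|\theta\|_1$ and
$$h_t(\theta)=\max_{y\in A_t}\langle\theta,y\rangle,\qquad h(\theta)=\mathbb E\,h_t(\theta),\qquad \sigma^2(\theta)=\operatorname{Var}h_t(\theta).$$
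The functions $h_t,h,\sigma$ are positively homogeneous and 1-Lipschitz in $|\cdot|$. As $y$ ranges over $[0,1]^d$, the value $\langle\theta,y\rangle$ ranges over an interval of length $|\theta|$.

The function $h$ is the support function of $D=\sum_A\mathcal P(A)\operatorname{conv}A$, the set of achievable mean rates. For a compact convex set $Z$, let $\iota(Z)=\min_{z\in Z}\langle\theta,z\rangle$, with $\iota(\emptyset)=+\infty$. We usually omit the argument $\theta$. By the separation theorem,
$$(z+nD)\cap Z\ne\emptyset\iff\langle\theta,z\rangle+nh\ge\iota(Z)\quad\forall\theta. \tag{1}$$
We measure fluctuations by
$$N(n,a)=\sigma(\theta)\sqrt{na}+a|\theta|.$$
This is increasing in $n$ and $a$, and $\eta N(n,a)=N(\eta n,\eta a)$ for $\eta\geq0$. The same objects for the empirical distribution of the first $n$ requests are written $\hat h_n,\hat\sigma_n,\hat D_n$.

Throughout,
$$\ell=C_0\big(d\ln T+\ln\tfrac1\delta\big),$$
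where $C_0$ is a sufficiently large absolute constant. All other constants, including those in $O(\cdot)$, are also absolute. By Lemma A.1, for each $n\le T$, with probability at least $1-e^{-\ell/10}$,
$$n|\hat h_n-h|\le N(n,\ell)\quad\text{and}\quad|\hat\sigma_n-\sigma|\le|\theta|\sqrt{\ell/n}\qquad\forall\theta. \tag{2}$$

## 4 Instance-wise Competitive Algorithms for Two-sided Constraints

Let $n_1=2^m$ be the power of two in $(T/8,T/4]$, and let $n_j=2^{m+1-j}$ for $j\le m$. The horizon consists of a *learning stage* of $T_0=T-2n_1\in[T/2,3T/4)$ requests, then *landing phases* of lengths $n_1,\dots,n_m$, and then two final requests that are served arbitrarily. If one of the programs below is infeasible, all remaining requests are served arbitrarily.

***High-level Overview:***

1. We show how to follow a prescribed rate. In each direction $\theta$, the error consists of the unavoidable noise, of scale $\sigma(\theta)$, and a small fraction of the capacity left unused in that direction.
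2. Each landing phase plans for $\frac32n_j$ requests but serves only $n_j$. The unserved part of the plan absorbs the second kind of error, so only noise is passed on.
3. A backward recursion defines the positions from which a given total amount of noise can be absorbed.
4. An informed policy that rarely fails must survive atypically bad blocks of requests. We use this to show that scaled copies of its trajectories lie in those safe sets.

### 4.1 With a Given Target Rate

> **Algorithm 1: Track$(\mu,n)$.** For $t=1,\dots,n$:
> 1. Let $\theta_t$ maximize $\sum_{i<t}f_i(\theta)-\|\theta\|_2^2$ over $|\theta|\le1$.
> 2. Pick $y_t\in\arg\max_{y\in A_t}\langle\theta_t,y\rangle$.
> 3. Set $r_t=\mu-y_t$ and $f_t(\theta)=\langle\theta,r_t\rangle-\langle\theta,r_t\rangle^2$.

**Lemma 4.1.** *Let $\mu\in[0,1]^d$, $n\le T$ and $a\ge0$ satisfy $n(\langle\theta,\mu\rangle-h)\le N(n,a)$ for all $\theta$. There is a random variable $\Phi\ge0$, determined by the $n$ requests, such that $\mathbb E\,e^{\Phi/C_1}\le e^{a+d\ln T}$ and*
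$$\Big\langle\theta,\ n\mu-\sum_{t\le n}y_t\Big\rangle\le\frac n9\big(h-\langle\theta,\mu\rangle\big)_++N(n,\Phi)\qquad\forall\theta.$$

The proof is in Appendix B. The hypothesis allows $\mu$ to lie slightly outside $D$, which is needed when $D$ is estimated.

### 4.2 The Learning Stage

After $n$ requests, define the optimistic set of rates
$$D_n^+=\Big\{\sum_{t\le n}q_tx_t:\ x_t\in\operatorname{conv}A_t,\ q\ge0,\ \sum_tq_t=1,\ \sum_t(nq_t-1)^2\le\ell\Big\}+\frac{3\ell}nB.$$
This set is convex, and it has a second-order cone description in the variables $(q_t,q_tx_t)$.

> **Algorithm 2: Learn.** Serve the first request arbitrarily. Then, for $n=1,2,4,\dots$ with $n<T_0$:
> 1. Find the largest $v'$ for which some $\mu\in D_n^+\cap[0,1]^d$ satisfies $T\mu\in\mathcal W_{v'}+B$.
> 2. Run Track$(\mu,\min\{n,T_0-n\})$ on the next requests.

Let $X_0$ be the sum of the picks in this stage. From now on, $\hat h,\hat\sigma,\hat D$ refer to the first $T_0$ requests, and $\hat N$ is $N$ with $\hat\sigma$ in place of $\sigma$. Put $t_j=T-3n_j$, so that $t_1\ge T/4$.

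**Lemma 4.2.** *Suppose that $TD$ meets $\mathcal W_v+B$. With probability at least $1-2\delta/5$, (2) holds for $n=T_0$ and*
$$\langle\theta,X_0\rangle+\tfrac32n_1\hat h\ \ge\ \tfrac16t_1h+\tfrac56\iota(\mathcal W_v)-C_2\big(\sigma\sqrt{T\ell}+\ell\ln T\,|\theta|\big)\qquad\forall\theta, \tag{3}$$
*where $C_2\ge1$.*

### 4.3 The Landing Phases

Let $X_j$ be the sum of all picks up to the end of phase $j$. To *aim at* a point $z_j\in X_{j-1}+\frac32n_j\hat D$ in phase $j$ means to write $z_j=X_{j-1}+\frac32n_j\mu_j$ and run Track$(\mu_j,n_j)$. For a large constant $C_3$, put
$$\bar b=\lceil C_3\ell\rceil,\qquad\bar u=\lceil C_3(\ell+d\ln^2T)\rceil.$$

**Lemma 4.3.** *Condition on a learning stage for which (2) holds with $n=T_0$. Let each aim $z_j$ depend arbitrarily on the past. With probability at least $1-\delta/5$, there are integers $0\le b_j\le\bar b$ with $\sum_jb_j\le\bar u$ such that every phase that is run satisfies*
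$$\langle\theta,X_j\rangle+\tfrac12n_j\hat h\ge\langle\theta,z_j\rangle-\hat N(n_j,b_j)\qquad\forall\theta. \tag{4}$$

Lemmas 4.2 and 4.3 are proved in Appendix C. The total $\bar u$ contains $\ln\frac1\delta$ only once, rather than once per phase. This is why the exponent will lose only a constant factor.

### 4.4 With Unknown Distribution and Unknown Revenue

Let $s_0=O(\ell\ln T)$ be the tolerance specified in Appendix D. For $u\in\{0,\dots,\bar u\}$, define the *safe sets* $Z_m^v(u)=\mathcal W_v+s_0B$ and, for $j<m$,
$$Z_j^v(u)=\Big\{z:\ \langle\theta,z\rangle+\tfrac14n_j\hat h\ge\iota\big(Z_{j+1}^v(u-b)\big)+\hat N(n_j,b)\quad\forall\theta,\ \forall b\in\{0,\dots,u\}\Big\}. \tag{5}$$
These sets are compact and convex. The index $u$ is the amount of noise that can still be absorbed.

> **Algorithm 3: $\mathcal A_1$.**
> 1. Run Learn.
> 2. Find the largest $\hat v$ such that $X_0+\frac32n_1\hat D$ meets $Z_1^{\hat v}(\bar u)$.
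> 3. For $j=1,\dots,m$, find the largest $u_j\le\bar u$ such that $X_{j-1}+\frac32n_j\hat D$ meets $Z_j^{\hat v}(u_j)$, and aim at a point $z_j$ of the intersection.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, for every $\mathcal P$ and every $v$ with*
$$\Lambda^*(\mathcal W_v)\ge C\big(d\ln^2T+\ln\tfrac1\delta\big),$$
*Algorithm $\mathcal A_1$ satisfies $X\in\mathcal W_v+sB$ with probability at least $1-\delta$, where $s=C(d\ln T+\ln\frac1\delta)\ln T$.*

The proof is in Appendix D.

**Remark.**

1. For exact feasibility, run $\mathcal A_1$ with the bounds $L_k+s$ and $U_k-s$. It then satisfies the original constraints, and competes with every informed policy for the narrowed ones.
2. The proof uses only that the $\mathcal W_v$ are nested compact convex subsets of $[0,T]^d$. The theorem therefore extends to convex constraints and concave objectives.
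3. Under a margin assumption, Zhang et al. (2021) need only a logarithmic dependence on $K$, so their bound is not subsumed. Part (a) below shows that a guarantee for all instances must be linear in $K$.

**Proposition 4.5.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For all large $K$, all $T\ge T(K)$ and suitable bounds, every algorithm that does not know $\mathcal P$ has an instance with $\Lambda^*(\mathcal W_v)\ge cK$ on which $\Pr\big(X\notin\mathcal W_v+c\sqrt{T/K}\,B\big)\ge c$.*

*(b) For $K=2$, suitable bounds and any $n\le T$, every such algorithm has an instance with $\Lambda^*(\mathcal W_0)\ge T/8$ on which it violates a constraint by at least $n/4$ with probability at least $4^{-n}/2$.*

*(c) For $K=1$ and large $T$, there is an instance that is fractionally feasible offline with probability at least $1-2e^{-\sqrt T/2}$, but on which every informed policy violates a constraint by $cT^{1/4}$ with probability at least $c$.*

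The proof is in Appendix F.

## 5 A Necessary and Sufficient Measure of Feasibility

Theorem 4.4 does not say when $\Lambda^*$ is large, and we do not know how to compute the sets (5) efficiently. This section addresses both points.

Divide the horizon into $m$ blocks, of lengths $\tau_0=t_1+6$ and $\tau_j=\frac32n_j$ for $1\le j<m$. These lengths sum to $T$, and from $\tau_1$ on they halve until they reach $6$.

A *pacing plan* for a box $\mathcal W$ is a list of nonempty axis-parallel boxes with $R_0+\dots+R_{m-1}\subseteq\mathcal W$. It gives each block its own lower and upper bounds. The plan has *level* $\lambda\ge0$ if
$$\tau_jh(\theta)-\iota(R_j)\ge\sigma(\theta)\sqrt{\tau_j\lambda}\qquad\forall j,\ \forall\theta. \tag{6}$$
Our **measure of feasibility** $\lambda^*(\mathcal W)$ is the supremum of the levels of all pacing plans for $\mathcal W$. It depends on $\mathcal P$ only through $h$ and $\sigma$.

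Condition (6) expresses offline feasibility of each block. If a clairvoyant can bring block $j$ into $R_j$ with failure probability below $e^{-7\lambda}$, where $\lambda\ge1$, then $R_j+100\lambda B$ satisfies (6), by Lemma A.2. Conversely, (6) with $\lambda\ge\ell$ makes $R_j+\ell B$ fractionally reachable offline with high probability, by (1) and (2).

> **Algorithm 4: $\mathcal A_2$** (with a tolerance $s_1$ and a test for boxes).
> 1. Run Learn.
> 2. Find the largest $\hat v$ for which there are a point $z_1\in X_0+\frac32n_1\hat D$ and boxes $Q_1,\dots,Q_{m-1}$ that pass the test and satisfy $z_1+\sum_jQ_j\subseteq\mathcal W_{\hat v}+s_1B$.
> 3. Aim at $z_1$ in phase 1. In phase $j+1$, aim at any point $z_{j+1}$ of $(X_j+\frac32n_{j+1}\hat D)\cap(z_j+Q_j)$.

The *exact test* for $Q_j$ is
$$\tfrac14n_j\hat h-\iota(Q_j)\ge\hat N(n_j,\bar b)\qquad\forall\theta. \tag{7}$$

The *sampled test* draws $\lceil e^7\ell\rceil$ batches for each $j$. Each batch consists of $k_j=\lceil n_j/(32\bar b)\rceil$ requests, drawn uniformly with replacement from the first $T_0$. Let $D^{(i)}$ be the Minkowski average of the convex hulls of the requests in batch $i$. The box $Q_j$ passes if $Q_j=Q'+900\bar bB$ for a box $Q'$ that meets $\frac14n_jD^{(i)}$ for every $i$. With this test, all constraints in Step 2 are linear.

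**Theorem 5.1.** *Under Assumptions 1 and 2, the following hold for an absolute constant $C$ and the tolerances $s_1$ given in Appendix E.*

*(i) Necessity. If $\Lambda^*(\mathcal W_v)\ge\Lambda\ge14\ln T$, then $\lambda^*(\mathcal W_v+8\Lambda B)\ge\Lambda/(C\ln T)$.*

*(ii) Sufficiency. If $\lambda^*(\mathcal W_v)\ge C\ell$, then $\mathcal A_2$ with the exact test ends in $\mathcal W_v+C\ell\ln T\cdot B$ with probability at least $1-\delta$.*

*(iii) Efficiency. If $\lambda^*(\mathcal W_v)\ge C\ell^2$, then $\mathcal A_2$ with the sampled test ends in $\mathcal W_v+C\ell^2\ln T\cdot B$ with probability at least $1-\delta$.*

*Parts (ii) and (iii) remain true if every target $\mathcal W_v$ is replaced by $\mathcal W_v+rB$, for any given $r\ge0$.*

Applying (i) with $\Lambda=C^2\ell^2\ln T$ and then (iii) with $r=8\Lambda$ gives the following.

**Corollary 5.2.** *There are an absolute constant $C'$ and an algorithm that, for every $\mathcal P$ and $v$ with $\Lambda^*(\mathcal W_v)\ge C'\ell^2\ln T$, ends within $O(\ell^2\ln T)$ of $\mathcal W_v$ with probability at least $1-\delta$. It solves only linear, convex quadratic and second-order cone programs. Their number and size are polynomial in $T$, $K$, $\ln\frac1\delta$ and the number of channels.*

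**Example.** Suppose that every request can be rejected and that $\mathcal W_v$ contains a point $z\in(1-\eta)TD$, so a fraction $\eta$ of the traffic is spare. The windows may be equalities, in which case $\xi^*=0$. Since $0\le h_t\le|\theta|$, we have $\sigma^2\le|\theta|h$. By the AM-GM inequality, the boxes $R_j=(\tau_j/T)z+(\lambda/\eta)B$ satisfy (6). Part (ii) then gives error $O(\ell\ln T/\eta)$.

## 6 Conclusion

Online feasibility under two-sided constraints is governed by offline feasibility on logarithmically many blocks of time. On every instance, an algorithm that does not know the distribution attains a constant fraction of the optimal failure exponent, after an additive loss of $\widetilde O(K)$ and a small additive error. We have not determined the best constant or the best powers of $\ln T$. It is also open whether an efficient algorithm can achieve the linear dependence on $K$ of Theorem 4.4.

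## A Useful Concentrations

Fix a $(1/T)$-net $\mathcal N$ of the sphere $\{|\theta|=1\}$ with at most $(3T)^d$ points. Write $\zeta_t=h_t-h$, so that $|\zeta_t|\le|\theta|$.

**Lemma A.1.** *For every request distribution and every $n\le T$, (2) holds with probability at least $1-e^{-\ell/10}$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Fix $\theta\in\mathcal N$ and put $x=\ell/8$. Bernstein's inequality gives
$$|\hat h_n-h|\le\sigma\sqrt{2x/n}+2x/(3n)$$
except with probability $2e^{-x}$. Theorem 10 of Maurer and Pontil (2009), for i.i.d. variables in an interval of length one, gives
$$\big|\hat\sigma_n\sqrt{n/(n-1)}-\sigma\big|\le\sqrt{2x/(n-1)}$$
except with probability $2e^{-x}$. The latter implies $|\hat\sigma_n-\sigma|\le\sqrt{\ell/(2n)}+1/n$.

Passing from $\mathcal N$ to the whole sphere changes each of $h,\hat h_n,\sigma,\hat\sigma_n$ by at most $1/T\le1/n$. For large $C_0$ this yields (2), and the failure probability is at most $4(3T)^de^{-\ell/8}\le e^{-\ell/10}$. ∎

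The next lemma is a standard kind of converse to Bernstein's inequality.

**Lemma A.2.** *For every $\theta$, $n\ge1$ and $\beta\ge1$,*
$$\Pr\Big(\sum_{t\le n}h_t\le nh-\sigma\sqrt{n\beta}+100\beta|\theta|\Big)\ge e^{-7\beta}.$$

*Proof.* We may take $|\theta|=1$. Suppose first that $n\sigma^2\le2400\beta$. Cantelli's inequality gives $\sum_t\zeta_t\le\sigma\sqrt n$ with probability at least $\frac12$. This suffices, because $\sigma\sqrt n+\sigma\sqrt{n\beta}\le100\beta$.

Otherwise, split the requests into $k=\lceil2\beta\rceil\le3\beta$ groups, each of size at least $n/(2k)$. Each group sum has variance at least $400$. Since $\mathbb E|\zeta_t|^3\le\sigma^2$, the Berry–Esseen theorem puts its standardized distribution function within $1/20$ of the normal one. So each group sum of the $\zeta_t$ is at most $-\sigma\sqrt{n/(2k)}$ with probability at least $1/10$. This happens for all groups with probability at least $10^{-3\beta}\ge e^{-7\beta}$, and then $\sum_t\zeta_t\le-\sigma\sqrt{nk/2}\le-\sigma\sqrt{n\beta}$. ∎

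## B Proof of Lemma 4.1

Let $\Gamma=\max_{|\theta|\le1}\sum_tf_t(\theta)\ge0$.

**Step 1: regret.** Put $F_t=\sum_{i\le t}f_i-\|\cdot\|_2^2$ and $V_t=I+\sum_{i\le t}r_ir_i^\top$. The function $F_t$ is quadratic with Hessian $-2V_t$. By optimality of $\theta_t$, we have $\langle\nabla F_{t-1}(\theta_t),\theta-\theta_t\rangle\le0$ whenever $|\theta|\le1$. Also, $\nabla f_t(\theta_t)$ is $r_t$ times a scalar of absolute value at most 3. Completing the square gives
$$\max F_t\le\max F_{t-1}+f_t(\theta_t)+\tfrac94r_t^\top V_t^{-1}r_t.$$
Now $r_t^\top V_t^{-1}r_t=1-\det V_{t-1}/\det V_t\le\ln(\det V_t/\det V_{t-1})$, and $\det V_n\le(1+n)^d$. Hence
$$\Gamma\le\sum_tf_t(\theta_t)+1+\tfrac94d\ln(1+n).$$

**Step 2: the tail of $\Gamma$.** Let $\rho=\langle\theta_t,r_t\rangle=\langle\theta_t,\mu\rangle-h_t(\theta_t)\in[-1,1]$. Given the past, $\mathbb E\rho^2\ge\sigma^2(\theta_t)$, and the hypothesis gives
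$$\mathbb E\rho\le\sigma(\theta_t)\sqrt{a/n}+\frac an\le\frac{\sigma^2(\theta_t)}2+\frac{3a}{2n}.$$
From $e^x\le1+x+x^2$ for $x\le1$, we get $e^{(\rho-\rho^2)/8}\le1+\rho/8-\rho^2/16$. So the conditional mean of $e^{f_t(\theta_t)/8}$ is at most $1+3a/(16n)$. Together with Step 1, this gives
$$\mathbb E\,e^{\Gamma/8}\le e^{a+O(d\ln T)}.$$

**Step 3: the empirical noise.** Let
$$\Gamma'=\max_{|\theta|=1}\Big(\sum_t(\zeta_t+\zeta_t^2)-3n\sigma^2\Big)_+.$$
For fixed $\theta$ on the sphere, $\mathbb E\,e^{(\zeta_t+\zeta_t^2)/2}\le1+\frac32\sigma^2$. The expression being maximized is $12n$-Lipschitz on the sphere. Summing over $\mathcal N$ gives $\mathbb E\,e^{\Gamma'/2}\le1+e^6(3T)^d$.

**Step 4: the error bounds its own variance.** Fix $\theta$ with $|\theta|=1$. Put
$$E=\sum_t\langle\theta,r_t\rangle,\qquad g=h-\langle\theta,\mu\rangle\in[-1,1],\qquad\gamma_t=h_t-\langle\theta,y_t\rangle\in[0,1].$$
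We may assume $E>0$. We have $\langle\theta,r_t\rangle=\gamma_t-\zeta_t-g$, and so $\sum_t\gamma_t=E+\sum_t\zeta_t+ng$. Therefore
$$\sum_t\langle\theta,r_t\rangle^2\le3\Big(\sum_t\gamma_t+\sum_t\zeta_t^2+n|g|\Big)\le3\big(E+2ng_++3n\sigma^2+\Gamma'\big).$$
For $\eta\in(0,1]$, the inequality $\sum_tf_t(\eta\theta)\le\Gamma$ now gives
$$E\le\Gamma/\eta+3\eta\big(E+2ng_++3n\sigma^2+\Gamma'\big).$$
Let $w=1+\Gamma+\Gamma'$ and take $\eta=\min\{1/60,\sqrt{w/(n\sigma^2)}\}$. Then
$$\tfrac{19}{20}E\le\tfrac1{10}ng_++10\sigma\sqrt{nw}+61w.$$
Thus $E\le\frac n9g_++N(n,\Phi)$ with $\Phi=121w$, which does not depend on $\theta$. Homogeneity extends this bound to all $\theta$.

By Steps 2 and 3 and the Cauchy–Schwarz inequality, $\mathbb E\,e^{w/16}\le e^{O(a+d\ln T)}$. Jensen's inequality then gives the stated moment bound for a large enough $C_1$. ∎

## C Proof of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** Let $h_n^+$ be the support function of $D_n^+$. We claim that
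$$2\ell|\theta|\le nh_n^+-n\hat h_n-\hat\sigma_n\sqrt{n\ell}\le3\ell|\theta|.$$
The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, take $nq_t=1+\eta(h_t-\hat h_n)$ with $\eta=\min\{1/|\theta|,\sqrt{\ell/n}/\hat\sigma_n\}$. These weights are admissible, and
$$n\sum_tq_th_t-n\hat h_n=n\eta\hat\sigma_n^2\ge\hat\sigma_n\sqrt{n\ell}-\ell|\theta|.$$

Hence, whenever (2) holds at $n$, we have $nh\le nh_n^+\le nh+N(n,5\ell)$. The left inequality says $D\subseteq D_n^+$. So the program at $n$ is feasible with $v'\ge v$, and its solution has $T\mu\in\mathcal W_v+B$. The right inequality gives the hypothesis of Lemma 4.1 with $a=5\ell$, for every length $n'\le n$.

The event (2) at $n$ is determined before the corresponding call to Track. By Markov's inequality, that call has $\Phi\le7C_1\ell$ except with conditional probability $e^{-\ell}$. For large $C_0$, with probability at least $1-2\delta/5$, (2) holds for all $n\le T_0$ and all calls satisfy this bound.

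Let $M=h-\iota(\mathcal W_v+B)/T$. By hypothesis $M\ge0$, and every call has $h-\langle\theta,\mu\rangle\le M$. So a call of length $n'$ adds at least $n'(h-\frac{10}9M)-N(n',7C_1\ell)$ to $\langle\theta,X_0\rangle$. The first request adds at least $h-|\theta|$. There are $O(\ln T)$ calls, $\sum\sqrt{n'}=O(\sqrt T)$, and $\frac{10}9T_0\le\frac56T$. Therefore
$$\langle\theta,X_0\rangle\ge T_0h-\tfrac56TM-O\big(\sigma\sqrt{T\ell}+\ell\ln T\,|\theta|\big).$$
Add the inequality $\frac32n_1\hat h\ge\frac32n_1h-N(T_0,\ell)$. Since $T_0+\frac32n_1-\frac56T=t_1/6$, we obtain (3). ∎

**Proof of Lemma 4.3.** Put $a_j=\ell n_j/T_0$, so that $\sum_ja_j\le\ell$. From (2) at $n=T_0$,
$$n_j|\hat h-h|\le N(n_j,a_j),\qquad\big|\hat N(n_j,b)-N(n_j,b)\big|\le\sqrt{a_jb}\,|\theta|\quad\forall b\ge0. \tag{8}$$
Since $\mu_j\in\hat D$, Lemma 4.1 applies in phase $j$ with $a=a_j$. Call its random variable $\Phi_j$, and set $\Phi_j=0$ if the phase is not run.

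Because $\hat h\ge\langle\theta,\mu_j\rangle$,
$$\tfrac19n_j\big(h-\langle\theta,\mu_j\rangle\big)_+\le\tfrac12n_j\big(\hat h-\langle\theta,\mu_j\rangle\big)+N(n_j,a_j).$$
Substituting this into Lemma 4.1 gives
$$\langle\theta,X_j\rangle+\tfrac12n_j\hat h\ge\langle\theta,z_j\rangle-2N(n_j,a_j+\Phi_j).$$
By (8), this implies (4) with $b_j=\lceil4(a_j+\Phi_j)\rceil$.

By Markov's inequality, each $\Phi_j$ is at most $3C_1\ell$ except with probability $e^{-\ell}$. Conditioning on the phases one at a time gives $\mathbb E\exp(\sum_j\Phi_j/C_1)\le e^{\ell+md\ln T}$. So $\sum_j\Phi_j\le C_1(2\ell+md\ln T)$ except with probability $e^{-\ell}$. The bounds on the $b_j$ follow for large $C_3$, and the total failure probability is $(m+1)e^{-\ell}\le\delta/5$. ∎

## D Proof of Theorem 4.4

Set $\kappa=2000$, $\beta_0=144C_2^2\ell$ and
$$s_0=\kappa(\bar u+\ell+m)+17\beta_0+C_2\ell\ln T.$$
For large $C$, we have $s_0+4\le s$ and $\Lambda^*(\mathcal W_v)>7\beta_0+\kappa(\bar u+\ell+m)$.

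Fix an optimal deterministic informed policy. Each of its picks has conditional mean in $D$, so $\mathbb ES_T\in TD$. It fails with probability at most $1/T$, so $\mathbb ES_T\in\mathcal W_v+B$ by convexity. Hence Lemma 4.2 applies.

Fix a learning stage for which (3) and (8) hold. This fixes the safe sets. In Steps 1 and 2, the informed policy runs on an independent sequence of requests.

**Step 1: scaled trajectories of the informed policy are safe.** For a history $H$ of positive probability, let $S(H)$ be the policy's current sum and $p(H)$ its conditional failure probability. Put $c_j=1+\sum_{i=j}^{m-1}(a_i+1)\le\ell+m$.

*Claim.* If $H$ has length $t_j$, $u\in\{0,\dots,\bar u\}$ and $p(H)\le e^{-\kappa(u+c_j)}$, then
$$\tfrac16S(H)+\tfrac56\mathcal W_v+\rho B\subseteq Z_j^v(u),\qquad\text{where }\rho=s_0-\kappa(u+c_j)\ge0.$$

We use backward induction on $j$. For $j=m$, six requests remain and $p(H)<1$, so $S(H)\in\mathcal W_v+6B$. The claim follows from convexity and $\rho+1\le s_0$.

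Let $j<m$. Fix $\theta$ and $b\in\{0,\dots,u\}$, and put $\beta=b+a_j+1$. Then $u+c_j=(u-b)+c_{j+1}+\beta$. Extend $H$ by $\frac32n_j$ random requests to a history $H'$ of length $t_{j+1}$.

Each pick has value at most $h_t$ in direction $\theta$. So Lemma A.2, with parameter $96\beta$, shows that with probability at least $e^{-672\beta}$,
$$\begin{aligned}\tfrac16\langle\theta,S(H')-S(H)\rangle&\le\tfrac14n_jh-2\sigma\sqrt{n_j\beta}+1600\beta|\theta|\\&\le\tfrac14n_j\hat h-\hat N(n_j,b)+\kappa\beta|\theta|.\end{aligned}$$
The second line uses (8). On the other hand, $\mathbb E\,p(H')=p(H)$. By Markov's inequality, $p(H')>e^{-\kappa(u-b+c_{j+1})}$ has probability at most $e^{-\kappa\beta}<e^{-672\beta}$.

Thus some $H'$ satisfies both the last display and the hypothesis of the claim for $(j+1,u-b)$. For this $H'$, induction gives
$$\begin{aligned}\iota\big(Z_{j+1}^v(u-b)\big)&\le\tfrac16\langle\theta,S(H')\rangle+\tfrac56\iota(\mathcal W_v)-(\rho+\kappa\beta)|\theta|\\&\le\iota\big(\tfrac16S(H)+\tfrac56\mathcal W_v+\rho B\big)+\tfrac14n_j\hat h-\hat N(n_j,b).\end{aligned}$$
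This is the constraint in (5) for the pair $(\theta,b)$. As the pair was arbitrary, the claim follows.

**Step 2: $\hat v\ge v$.** Fix $\theta$, and consider a random history $H$ of length $t_1\ge T/4$. By Lemma A.2 with parameter $\beta_0$, with probability at least $e^{-7\beta_0}$,
$$\tfrac16\langle\theta,S(H)\rangle\le\tfrac16t_1h-C_2\sigma\sqrt{T\ell}+17\beta_0|\theta|.$$
By Markov's inequality and the lower bound on $\Lambda^*$, the event $p(H)>e^{-\kappa(\bar u+c_1)}$ has probability less than $e^{-7\beta_0}$. So the claim applies, with $j=1$ and $u=\bar u$, to some $H$ that satisfies the display. This gives
$$\iota\big(Z_1^v(\bar u)\big)\le\tfrac16t_1h+\tfrac56\iota(\mathcal W_v)-C_2\big(\sigma\sqrt{T\ell}+\ell\ln T\,|\theta|\big).$$
By (3), the right side is at most $\langle\theta,X_0\rangle+\frac32n_1\hat h$. This holds for every $\theta$. By (1), applied to $\hat D$, the set $X_0+\frac32n_1\hat D$ meets $Z_1^v(\bar u)$. Hence $\hat v$ exists, $\hat v\ge v$, and $u_1=\bar u$.

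**Step 3: the algorithm stays safe.** Assume the conclusion of Lemma 4.3. Suppose that phase $j<m$ has been run with $u_j\ge\bar u-\sum_{i<j}b_i$. Then $b_j\le u_j$. Since $\frac32n_{j+1}=\frac12n_j+\frac14n_j$, (4) and (5) give, for every $\theta$,
$$\langle\theta,X_j\rangle+\tfrac32n_{j+1}\hat h\ \ge\ \langle\theta,z_j\rangle+\tfrac14n_j\hat h-\hat N(n_j,b_j)\ \ge\ \iota\big(Z_{j+1}^{\hat v}(u_j-b_j)\big).$$
By (1), the program of phase $j+1$ is feasible and $u_{j+1}\ge u_j-b_j$.

So all phases are run, and $z_m\in\mathcal W_{\hat v}+s_0B\subseteq\mathcal W_v+s_0B$. Both $z_m-X_{m-1}$ and $X-X_{m-1}$ lie in $[0,4]^d$. Therefore $X\in\mathcal W_v+(s_0+4)B$. The total failure probability is at most $3\delta/5$. ∎

## E Proof of Theorem 5.1

### E.1 Necessity

Fix an optimal deterministic informed policy. Put $\beta=\Lambda/14$ and $\mathcal W'=\mathcal W_v+8\Lambda B$. For $1\le n\le T$, let $x_n=\mathbb ES_{T-n}\in(T-n)D$. Fix $\theta$ and define
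$$\Delta=\iota(\mathcal W_v)-\langle\theta,S_{T-n}\rangle-nh+\sigma\sqrt{n\beta}-100\beta|\theta|.$$
The policy fails if $\Delta>0$ and the last $n$ requests satisfy the event of Lemma A.2. These two events are independent, so $\Pr(\Delta>0)\le e^{7\beta-\Lambda}\le T^{-7}$. Also $\Delta\le2T|\theta|$ always. Hence $\mathbb E\Delta\le|\theta|$. Since $100\beta+1\le8\Lambda$, this gives
$$nh-\iota(\mathcal W'-x_n)\ge\sigma\sqrt{n\beta}\qquad\forall\theta,\ \forall n\le T. \tag{9}$$

We build the plan from scaled copies of these boxes. For $1\le j<m$, let $\nu_j=\min\{T,8m\tau_j\}$ and $\omega_j=\tau_j/\nu_j\ge1/(8m)$. Then
$$\sum_{j\ge1}\omega_j\le\sum_{j\ge1}\frac{\tau_j}T+\frac18\le\frac78,$$
so $\omega_0=1-\sum_{j\ge1}\omega_j\ge\frac18$. Define
$$R_j=\omega_j(\mathcal W'-x_{\nu_j})\quad(j\ge1),\qquad R_0=\omega_0\mathcal W'+\sum_{j\ge1}\omega_jx_{\nu_j}.$$
These boxes sum to $\mathcal W'$.

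For $j\ge1$, multiply (9) at $n=\nu_j$ by $\omega_j$ to get $\tau_jh-\iota(R_j)\ge\sigma\sqrt{\tau_j\omega_j\beta}$. For $j=0$, use (9) at $n=T$, where $x_T=0$, together with $\langle\theta,x_n\rangle\le(T-n)h$:
$$\iota(R_0)\le\omega_0\big(Th-\sigma\sqrt{T\beta}\big)+\sum_{j\ge1}\omega_j(T-\nu_j)h=\tau_0h-\omega_0\sigma\sqrt{T\beta}.$$
So the plan has level $\beta/(64m)$, which proves (i). ∎

### E.2 Sufficiency

Take a plan for $\mathcal W_v$ of level $\lambda\ge144\max\{\bar b,C_2^2\ell\}$. Summing (6) over $j$ gives $Th\ge\iota(\mathcal W_v)$ for all $\theta$. So $TD$ meets $\mathcal W_v$, and Lemma 4.2 applies. Assume (3) and (8).

*The program in Step 2 is feasible for $v$.* By (6) for $j=0$,
$$\tfrac16t_1h\ge\iota(R_0/6)+C_2\sigma\sqrt{T\ell}-|\theta|.$$
By (3) and (1), the set $X_0+\frac32n_1\hat D$ therefore contains a point
$$z_1\in\tfrac16R_0+\tfrac56\mathcal W_v+(C_2\ell\ln T+1)B.$$
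Now let $j\ge1$ and $\ell\le b\le\lambda/144$. Dividing (6) by 6 gives $\frac14n_jh-\iota(R_j/6)\ge2\sigma\sqrt{n_jb}$. By (8),
$$\tfrac14n_j\hat h-\iota\big(\tfrac16R_j+3bB\big)\ge\hat N(n_j,b)\qquad\forall\theta. \tag{10}$$
So $Q_j=\frac16R_j+3\bar bB$ passes the exact test. With $s_1=C_2\ell\ln T+1+3m\bar b$, we have $z_1+\sum_jQ_j\subseteq\mathcal W_v+s_1B$. Hence $\hat v\ge v$.

*Any solution of the program can be followed.* Let $z_1$ and $Q_j$ now be the algorithm's solution, and assume the conclusion of Lemma 4.3. By (4), (7) and $b_j\le\bar b$,
$$\langle\theta,X_j\rangle+\tfrac32n_{j+1}\hat h\ge\iota(z_j+Q_j)\qquad\forall\theta.$$
So every phase has an aim, and $z_m\in z_1+\sum_jQ_j\subseteq\mathcal W_v+s_1B$. As in Appendix D, $X\in z_m+4B$. This proves (ii). ∎

### E.3 The Sampled Test

Let $h^{(i)}$ be the support function of $D^{(i)}$. We condition on the learning stage and apply Appendix A to the empirical distribution.

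*Every box that passes satisfies (7).* Fix $j$ and $\theta\in\mathcal N$. By Lemma A.2 with $\beta=1$, except with probability $e^{-\ell}$, some batch has
$$h^{(i)}\le\hat h-\hat\sigma/\sqrt{k_j}+100/k_j.$$
With probability at least $1-\delta/5$, this holds for all $j$ and all $\theta\in\mathcal N$. It then holds on the whole sphere with an extra term $3/T$.

Suppose that $Q'$ meets every $\frac14n_jD^{(i)}$. Since $n_j/k_j\le32\bar b$, for $|\theta|=1$ we get
$$\tfrac14n_j\hat h-\iota(Q')\ge\frac{n_j\hat\sigma}{4\sqrt{k_j}}-800\bar b-1\ge\hat\sigma\sqrt{n_j\bar b}-807\bar b.$$
For the last step, $k_j\le n_j/(16\bar b)$ when $n_j\ge32\bar b$, and $\hat\sigma\sqrt{n_j\bar b}\le6\bar b$ otherwise. So $Q'+900\bar bB$ satisfies (7).

*The plan yields boxes that pass.* Put $b=8\bar b\ell=O(\ell^2)$. By Lemma A.1, with probability at least $1-\delta/5$, all batches satisfy
$$\tfrac14n_j\big(\hat h-h^{(i)}\big)\le\frac{n_j}{4k_j}\hat N(k_j,\ell)\le\hat N(n_j,b)\qquad\forall\theta.$$
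Under the hypothesis of (iii), we may take a plan of level $\lambda\ge144\max\{b,C_2^2\ell\}$. By (10) and (1), the box $Q'=\frac16R_j+3bB$ meets every $\frac14n_jD^{(i)}$. So $Q'+900\bar bB$ passes.

The argument of E.2 now applies with $s_1=C_2\ell\ln T+1+m(3b+900\bar b)=O(\ell^2\ln T)$. The total failure probability is at most $\delta$, which proves (iii).

Appendices C, E.2 and E.3 use only that the targets are nested boxes. They therefore also apply to the targets $\mathcal W_v+rB$. ∎

## F Proof of Proposition 4.5

In (a) and (c) we use consumptions in $[-1,1]$. The map $x\mapsto(1+x)/2$ returns to $[0,1]$ and halves the violations.

**(a)** Fix a large $K$ and let $T\to\infty$. Put
$$M=9,\qquad\eta=\frac1{800M},\qquad n=\frac T{2K},\qquad\varepsilon=\frac M{\sqrt n}.$$
Every window is $[-T^{1/3},T^{1/3}]$. For hidden signs $\chi\in\{\pm1\}^K$, there are three kinds of request.

- A *forced* request $(k,\pm)$ has probability $(1\pm\chi_k\varepsilon)/(4K)$. Its only channel consumes $\pm e_k$ and earns 1.
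- A *free* request $k$ has probability $\varepsilon/(4K)$. Its two channels consume $e_k$ and $-e_k$, and both earn 1.
- A *repair* request has the remaining probability. It either earns 1 and consumes nothing, or earns 0 and consumes any one of the vectors $\pm e_k$. We call the second choice a repair.

The revenue is $T$ minus the number of repairs. Let $v=\lfloor T-K\sqrt n(M/2+2\eta)\rfloor$.

Let $F_k$ be $\chi_k$ times the forced consumption of resource $k$, minus the number of free requests $k$. By the central limit theorem, $(F_k/\sqrt n)_k$ converges in law to independent normal variables $G_k$ with mean $M/2$ and variance 1.

*The informed policy* answers each free request $k$ with $-\chi_ke_k$. It makes no repair until $\lceil T^{3/5}\rceil$ requests remain, and then cancels the totals accumulated up to that time. With probability tending to 1, there are enough repair requests, and the later forced and free requests move each coordinate by less than $T^{1/3}$.

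The number of repairs, divided by $\sqrt n$, converges in law to $\sum_k|G_k|$. We have $\mathbb E|G_k|\le M/2+e^{-M^2/8}\le M/2+\eta$. The sum is a $\sqrt K$-Lipschitz function of $G$. By Gaussian concentration, it exceeds $K(M/2+2\eta)$ with probability at most $e^{-\eta^2K/2}$. Thus $\Lambda^*(\mathcal W_v)\ge\eta^2K/3$ for large $T$ and every $\chi$.

*An uninformed algorithm.* Draw $\chi$ uniformly. Among the first $\lfloor T/M^2\rfloor$ requests, the expected number of free ones is $(1+o(1))q$, where $q=K\sqrt n/(2M)$. Let $w$ count those that are answered with $+\chi_ke_k$.

Flipping one sign $\chi_k$ changes the law of this initial segment by Kullback–Leibler divergence $2+o(1)\le3$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between these laws sum to at least $e^{-3}/2$. Hence $\mathbb Ew\ge q/100$ for large $T$. Also $\mathbb Ew^2\le2q^2$. The Paley–Zygmund inequality gives
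$$\Pr\big(w\ge q/200\big)\ge1.25\cdot10^{-5},\qquad\text{where }q/200=2\eta K\sqrt n.$$
For large $K$ and $T$, we also have $\sum_kF_k\ge K\sqrt n(M/2-\eta)$ except with probability $10^{-6}$.

Let $x_k$ be the final consumption of resource $k$. Always,
$$\sum_k\chi_kx_k\ge\sum_kF_k+2w-\#\{\text{repairs}\}.$$
Suppose that both events above occur and that no constraint is violated by more than $\eta\sqrt n/4$. For large $T$, there are then at least $K\sqrt n(M/2+\frac52\eta)$ repairs, so the revenue is below $v-\eta\sqrt n/4$. The algorithm therefore misses $\mathcal W_v$ by $\Omega(\sqrt{T/K})$ with probability at least $10^{-5}$. The same is true for some fixed $\chi$.

**(b)** Let $L_1=L_2=T/2$ and $U_1=U_2=T$, with all revenues zero. With probability $\frac14$, the request is $\{(\frac12,0),(0,\frac12)\}$. Otherwise it is $\{(\frac12,1)\}$ under $\mathcal P_1$ and $\{(1,\frac12)\}$ under $\mathcal P_2$.

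Under $\mathcal P_1$, always choosing $(\frac12,0)$ fails with probability at most $e^{-T/8}$, by Hoeffding's inequality. Each choice of $(0,\frac12)$ instead leaves a permanent shortfall of $\frac12$ in resource 1. The situation under $\mathcal P_2$ is symmetric.

With probability $4^{-n}$, the first $n$ requests all have the common type. Given this, one of the two channels is used at least $n/2$ times with probability at least $\frac12$. Choose the distribution under which that channel is the wrong one.

**(c)** Let the window be $\{0\}$ and all revenues zero. Request $t$ offers the two consumptions $(\chi_t\pm\varepsilon)/2$, where the $\chi_t$ are independent uniform signs and $\varepsilon=T^{-1/4}$.

The offline fractional problem is feasible when $|\sum_t\chi_t|\le\varepsilon T$. By Hoeffding's inequality, this fails with probability at most $2e^{-\sqrt T/2}$.

For an online policy, condition on its total before the last $\lceil\sqrt T\rceil$ requests. By symmetry, assume this total is nonnegative. By the central limit theorem, the remaining signs sum to at least $3T^{1/4}$ with probability bounded away from zero. The remaining choices offset at most $\varepsilon\lceil\sqrt T\rceil\le2T^{1/4}$ of this sum. The final total is then at least $T^{1/4}/2$. ∎
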